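# How Random is the Stable Balanced State?

Claude

*Autonomous unpublished manuscript*

### Poisson spiking and sensitive dependence in noise-free inhibitory networks at low firing rates

**Abstract.** Inhibitory networks of leaky integrate-and-fire neurons fire irregularly in simulations although their trajectories are stable. Theories of this balanced state assume the irregularity. Here we derive it from the deterministic equations. We consider sparse Erdős–Rényi networks of identical neurons with instantaneous pulses, frozen exponentially distributed delays, balanced scaling and independent uniform initial potentials. The network size tends to infinity first, then the mean in-degree, and finally the firing rate tends to zero at fixed input variance. In this limit, uniformly for all times, spike trains become Poisson processes. Moreover, after an arbitrarily small random perturbation of all initial potentials and an explicit waiting time, the original and the perturbed train of a neuron become *independent* Poisson processes. The required rate and in-degree do not depend on the size of the perturbation. In networks of $N$ neurons the results hold up to times of order $\log N$ and include perturbations as small as a negative power of $N$. The mechanism is a self-renewing supply of narrowly decided threshold crossings, and it involves no expansion of infinitesimal distances.

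**Keywords:** balanced state, irregular activity, stable chaos, Poisson hypothesis, thermodynamic limit

## I. Introduction

Cortical neurons fire at low rates and at seemingly random times. The standard explanation is that strong excitation and inhibition cancel on average, so that spikes are triggered by fluctuations which the network itself produces. For binary neurons, van Vreeswijk and Sompolinsky (1996, 1998) found this balanced state to be extremely chaotic: a small distance between two trajectories grows at a rate proportional to its square root.

The theory for integrate-and-fire neurons treats the input spike trains as Poisson processes (Amit and Brunel, 1997; Brunel and Hakim, 1999; Brunel, 2000). A large number of inputs does not justify this assumption, because a superposition of independent trains keeps their temporal correlations (Lindner, 2006). Periodic neurons would supply periodic input. Self-consistent spike statistics have been computed numerically (Lerchner et al., 2006; Dummer et al., 2014). Rigorous mean field limits such as those of Delarue et al. (2015) and Robert and Touboul (2016) build noise into the neurons.

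Chaos in the usual sense cannot replace that noise. Following Jin (2002) and Zillmer et al. (2006), Jahnke, Memmesheimer and Timme (2008, 2009) showed that in delayed inhibitory networks a perturbation cannot grow while it preserves the order of events. They suggested that a mechanism other than chaos and stochasticity generates the irregularity. They also noted that their analysis, which models the intervals between events by a Poisson process, does not decide what happens for infinitely many neurons. For networks without delays, Monteforte and Wolf (2012) found numerically that stable trajectories lie in thin "flux tubes", and proposed that the limits of large networks and small perturbations do not commute. Puelma Touzel and Wolf (2019) traced the boundaries of the tubes to spike collisions, again taking the irregular state as given. The phenomenon is an instance of "stable chaos" (Politi and Torcini, 2010).

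In this article we prove both the irregularity and the sensitivity for Erdős–Rényi networks with exponentially distributed delays, large in-degree and low firing rate. Nothing is assumed about the spike statistics. The argument rests on one observation: if a spike could be foreseen despite a fixed amount of undetermined input, then the potential without resets would often overshoot the threshold by a fixed amount. At low rates such overshoots are much rarer than spikes. Hence almost every spike is unforeseen, and it provides undetermined input to further neurons.

## II. Network model

We consider $N$ neurons. Each connection $j\to i$, $j\ne i$, is present independently with probability $K/N$ and has an independent, exponentially distributed delay $d_{ij}$ of mean $\tau$. Connections and delays never change. Time is measured in membrane time constants, and

$$\frac{dV_i}{dt}=I-V_i-\varepsilon\sum_{j\to i}\ \sum_{u\in S_j}\delta(t-u-d_{ij}).\tag{1}$$

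Here $S_j$ is the set of times at which $V_j$ reaches the threshold $1$ and is reset to $0$. Potentials are taken left-continuous. We use the balanced scaling $I=\sqrt K I_0$, $\varepsilon=J/\sqrt K$, parametrized by the predicted rate $\nu=I_0/J$ and the input variance per unit time $D=I_0J$. We write

$$\kappa=K\nu,\qquad \varepsilon=\sqrt{D/\kappa},\qquad I=\kappa\varepsilon,\qquad \ell=\log(1/\nu).\tag{2}$$

Initially no spikes are in transit, and the $V_i(0)$ are independent and uniform on $[0,1]$. The *perturbed* trajectory runs on the same network. Its initial values $\tilde V_i(0)$ are obtained by adding independent uniform variables from $[-\rho,\rho]$, $0<\rho\le1/2$, and reflecting at $0$ and $1$. The joint density of $(V_i(0),\tilde V_i(0))$ is symmetric, and it is at least $1/(2\rho)$ where the two values differ by at most $\rho$.

**The infinite network.** As $N\to\infty$, the network upstream of a neuron becomes a tree in which every neuron has a Poisson number of inputs with mean $K$. The activity of the root up to time $t$ depends only on its *cone*, the neurons joined to it by a path of total delay at most $t$. The expected size of the cone is at most $\sum_n (Kt/\tau)^n/n!=e^{Kt/\tau}$, so the dynamics is well defined. We work on this tree until Sec. III H.

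Let $S,\tilde S$ be the two trains of the root and $V_0,\tilde V_0$ its initial potentials. Let $G$ denote the tree together with all delays and all values $\tilde V_j(0)$. Thus $G$ determines $\tilde S$.

The delayed input trains of the root form a Poisson process $\eta$ *on the space of spike trains*, independent of $(V_0,\tilde V_0)$. Its intensity $\Lambda$ is $K$ times the law of $S+d$, with $d$ an independent delay. This expresses only the structure of the graph and says nothing about the timing within a train. When needed, each input also carries its delay, its own copy $g$ of $G$, and its perturbed train.

**The free potential.** For a train $s$ put $y_s(t)=\sum_{u\in s,\,u<t}e^{-(t-u)}$. The potential of the root is

$$V=Y-y_S,\qquad Y(t)=V_0e^{-t}+I(1-e^{-t})-\varepsilon\sum_{s\in\eta}y_s(t).\tag{3}$$

For a compact interval $W$ let $M_W=\max_W Y$. The maximum is attained because $Y$ is left-continuous and jumps only downwards. We have

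$$Y(t)\le 1+y_S(t),\quad\text{with equality exactly for } t\in S.\tag{4}$$

In particular, $y_S(t)=e^{-(t-w)}Y(w)$ if $w$ is the last spike before $t$. Spikes of one neuron are at least $1/I$ apart. The $k$th spike $u_k$ is the first time at which $e^u(Y(u)-1)$ reaches $\sum_{j<k}e^{u_j}$. By induction it decreases strictly with $V_0$, so a spike at any prescribed time has probability zero.

**Limits.** Throughout, $D,\tau>0$ are arbitrary and fixed, $\nu$ is sufficiently small, and $K$ is sufficiently large depending on $\nu$. Positive constants $c,C$ depend only on $D$, $\tau$ and numbers explicitly called fixed. We use three error symbols, all uniform in time and in $\rho$:

- $o_K(1)$ tends to zero as $K\to\infty$ at fixed $\nu$.
- $o(1)$ tends to zero under $\lim_{\nu\to0}\limsup_{K\to\infty}$.
- $\omega$ is any quantity with $\ell^{\,j}\omega=o(1)$ for every $j$.

Positive powers of $\nu$ and of $\omega$ are again of type $\omega$, and $o_K(1)$ is of type $\nu\omega$. Point processes are said to converge if the distance between their laws, in a metric for weak convergence, is $o(1)$.

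## III. Results

### A. Stability, irregularity and sensitivity

We first recall the stability found by Jahnke et al. (2009). By (3), a spike time $u$ satisfies

$$(I-1)e^{u}=(I-V_0)+\varepsilon\sum_{\text{arrivals }a<u}e^{a}+\sum_{w\in S,\,w<u}e^{w}.\tag{5}$$

All terms on the right are positive. As long as spikes and arrivals keep their order at every neuron, induction therefore shows that no spike moves by more than $\log(1+\rho/(I-1))$. The following results hold in spite of this bound.

**Theorem 1 (irregular activity).** *In the infinite network, in the limit specified above:*

*(a) For fixed $b>0$, $\ \mathbb E|S\cap[t,t+b]|=(b+o(1))\nu$, uniformly in $t\ge1$.*

*(b) The rescaled train $\nu(S-t)$ converges on $[0,\infty)$ to a Poisson process of rate one, uniformly in $t\ge0$.*

**Theorem 2 (sensitive dependence).** *There is $C=C(D,\tau)$ such that the following holds in the same setting, uniformly in $0<\rho\le1/2$ and in*

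$$t\ge t_\rho:=C\left(\log\log\frac{\ell}{\rho}+\frac{\log(1/\rho)}{\log K}\right).\tag{6}$$

*(a) Let $p_t$ be the conditional probability that the root fires in $[t+1,t+2]$, given $G$ and its own potential on $[0,t]$. Then*

$$\mathbb E\big[p_t\ \big|\ S\cap[t+1,t+2]\neq\emptyset\big]=\omega .$$

*(b) The pair $\big(\nu(S-t),\nu(\tilde S-t)\big)$ converges on $[0,\infty)$ to two independent Poisson processes of rate one.*

Part (a) has a direct meaning at fixed parameters. Consider an observer who knows the network, the neuron's past, and all initial potentials to precision $\rho$. For one suitable choice of $\nu$ and $K$, and for *every* $\rho>0$, this observer eventually assigns an average probability below one percent to the spikes that actually occur.

### B. Large overshoots are rare

Spikes arrive at the root at rate $Kr(t)$, where $r(t)=\tau^{-1}\mathbb E\sum_{u\in S,\,u\le t}e^{-(t-u)/\tau}$. The function $r$ is continuous, $r(0)=0$, and

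$$\mathbb E|S\cap[a,b]|=\int_a^b r+\tau\,\big(r(b)-r(a)\big).\tag{7}$$

Fix a small $\alpha>0$ and let $T$ be the first time at which $r=(1+\alpha)\nu$. We show in Sec. III D that $T=\infty$. Until then all trains are cut off at $T$, which does not affect $Y$ on $[0,T]$, and all intervals are intersected with $[0,T]$.

By (7), an interval of fixed length contains at most $C\nu$ spikes on average. Hence $\mathbb Ey_S(t)\le C\nu$, and $\mathbb EY(t)\le2$ by (4). Put $f=1-r/\nu\ge-\alpha$. Averaging (3) gives

$$\int_0^te^{-(t-u)}(f(u)+\alpha)\,du\le 2/I+\alpha\le2\alpha .$$

Equation (7) also gives $f(u)\ge f(t)-2(t-u)/\tau$ for $u\le t$. Restricting the integral to $[t-\sqrt\alpha,t]$, we find $f(t)\le(2e+2/\tau)\sqrt\alpha$ for $t\ge 1$. Thus, for fixed $b$,

$$\big|\,\mathbb E|S\cap[t,t+b]|-b\nu\,\big|\le C\sqrt\alpha\,\nu\qquad(1\le t\le T-b),\tag{8}$$

with $C$ independent of $\alpha$. We take $\alpha$ so small that the error is at most $\nu/10$ for $b=1$.

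**Lemma 1.** *For fixed $x>0$ and intervals $W$ of at most a fixed length,*

$$\mathbb E\big[M_W^4;\,M_W\ge1+x\big]=\nu\omega,\tag{9}$$

$$\mathbb E\big[|S\cap W|;\,|S\cap W|\ge2\big]=\nu\omega,\tag{10}$$

$$\mathbb Ey_S(t)^2+\mathbb Ey_S(t)^4\le C\nu.\tag{11}$$

*Proof.* Write $\operatorname{Ent}F=\mathbb EF\log F-\mathbb EF\log\mathbb EF$. Let $f(V_0,\eta)\ge0$ be bounded, Lipschitz in $V_0$, and non-increasing under addition of inputs. Then

$$\operatorname{Ent}f^2\le4\,\mathbb E\int\big(f(V_0,\eta+\delta_s)-f(V_0,\eta)\big)^2\Lambda(ds)+\mathbb E(\partial_{V_0}f)^2 .$$

The first term is the logarithmic Sobolev inequality for decreasing Poisson functionals (Wu, 2000; Nourdin et al., 2020, Corollary 3.2 with $q=2$). The second is the corresponding inequality for the uniform law. They combine by subadditivity of entropy.

Take $f=(M_W-a)_+$. Adding $s$ lowers $M_W$ by at most $\varepsilon y_s(u^*)$, where $u^*$ maximizes $Y$ before the addition. The right side is therefore at most $4\sigma^2p$, where

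$$p=\mathbb P(M_W>a),\qquad\sigma^2=1+\frac D\nu\sup_{t\le T}\mathbb Ey_S(t)^2 .$$

Here $\sigma$ is finite because $y_S\le CI$. Jensen's inequality gives $\operatorname{Ent}f^2\ge\mathbb Ef^2\log(1/p)$. For $a\ge1+x$, (4) and Markov's inequality give $p\le C\nu/x$, so that $\log(1/p)\ge\ell/2$. Hence

$$\mathbb E(M_W-a)_+^2\le8\sigma^2\ell^{-1}\,\mathbb P(M_W>a)\qquad(a\ge1+x).\tag{12}$$

With $W_j=[t-j-1,t-j]$, the remark after (4) yields

$$y_S(t)\le\max_{j\ge0}\,e^{-j}\big(2\cdot\mathbf 1\{S\cap W_j\ne\emptyset\}+(M_{W_j}-2)_+\big).\tag{13}$$

Square this, bound the maximum by the sum, and use (12). We obtain $\sigma^2\le C+C\sigma^2/\ell$, and so $\sigma^2\le C$.

Now (12) and Chebyshev's inequality give

$$\mathbb P(M_W>1+jx)\le \frac{C\nu}x\left(\frac C{x^2\ell}\right)^{j-1},\qquad j\ge1.$$

Since $x$ can be fixed arbitrarily small, (9) follows. Then (13) gives (11). Finally, if $W$ has length $H$ and contains a spike, (4) gives $M_W\ge1+(|S\cap W|-1)e^{-H}$. This proves (10). ∎

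### C. Forks

We next describe undetermined input. A *fork* with time $v$ and horizon $H$ is a pair of trains $(s^+,s^-)$ that agree before $v$ and satisfy

$$s^+\cap[v,v+H]=\{v\},\qquad s^-\cap[v,v+H]=\emptyset .$$

A *supply* of size $\theta\le1$ at time $t$ is a measure of mass $\theta\nu$ on forks with horizon $9$ and times in $[t-3,t]$, each of whose two marginals is bounded above by the law of $S$.

A *hidden supply* consists of forks that knowledge of $G$ does not resolve. It is a measure of mass $\theta\nu$ on triples $(g,s^+,s^-)$, such that the marginals of $(g,s^+)$ and $(g,s^-)$ are bounded by the law of $(G,S)$. Its forks are required to have horizon $4$, times $v\in[t-3,t]$, and $y_{s^\pm}(v)\le1/\ell$. A supply of either kind can be scaled down to any smaller size.

**Forks act as coins.** Take a supply of either kind at time $t$, with horizon $H$, and fix $b\in(0,1]$. Give each fork an independent delay $d$, keep those with $v+d\in(t,t+b)$, shift them by $d$, and multiply the measure by $K/2$. The resulting measure $\Pi$ has mass between $c\theta\kappa$ and $\theta\kappa/2$. Its marginals satisfy $\Pi^\pm\le\Lambda/2$.

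Write $\eta=\eta'+\eta''$ as the sum of two independent Poisson processes of intensity $\Lambda/2$. We can generate $\eta'$ as follows. Draw a Poisson process of forks with intensity $\Pi$, choose a branch of each by a fair coin, and add an independent remainder of intensity $(\Lambda-\Pi^+-\Pi^-)/2$. Equivalently, list the $n$ forks in random order, draw $k\sim\mathrm{Bin}(n,\frac12)$, and choose $s^+$ for exactly the first $k$.

Let $\mathcal H$ be generated by $V_0,\tilde V_0,\eta''$, the remainder and the ordered list. For a hidden supply, $G$ is $\mathcal H$-measurable. Given $\mathcal H$, the free potential is a function $Y_k$ of $k$ alone. If $a_j\in(t,t+b)$ is the arrival time of the $j$th fork, then

$$Y_{j-1}(u)-Y_j(u)=\varepsilon e^{-(u-a_j)}\mathbf 1\{u>a_j\}\qquad(u\le t+H).\tag{14}$$

In particular, the history of the root up to time $t$ is $\mathcal H$-measurable.

**Lemma 2.** *Suppose the supply has fixed size. Let $W\subset[t+b,t+H]$ and $q(z)=\mathbb P(M_W\ge z\mid\mathcal H)$. Then*

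$$\mathbb E\,q(1)^2=\nu\omega,\tag{15}$$

$$\mathbb P(z\le M_W<z+6/\ell)\le C\ell^{-1/2}\,\mathbb P(M_W\ge z)+\nu\omega\quad\text{for all }z.\tag{16}$$

*Proof.* Outside an event of probability $o_K(1)$ we have $n\ge c\kappa$, so that $\varepsilon\sqrt n\ge c$. By (14), the event $M_W\ge z$ has the form $k\le j$, and lowering $k$ by $\lceil e^Hx/\varepsilon\rceil$ raises $M_W$ by at least $x$. Let $\Phi$ be the standard normal distribution function and $\zeta=(2j-n)/\sqrt n$. The Berry–Esseen theorem gives

$$q(z)=\Phi(\zeta)+o_K(1),\qquad q(z+x)\ge\Phi(\zeta-Cx)-o_K(1).$$

A Gaussian shift and the Cauchy–Schwarz inequality give $\Phi(\zeta)^2\le e^{C^2}\Phi(\zeta-C)$. Hence $\mathbb Eq(1)^2\le C\,\mathbb P(M_W\ge2)+o_K(1)$, and (9) yields (15).

For (16), use $\Phi'(\zeta)/\Phi(\zeta)\le1+\max(0,-\zeta)$ when $\zeta\ge-2\sqrt\ell$, and $\Phi(\zeta)\le\nu^2$ otherwise. ∎

By (15) and the Cauchy–Schwarz inequality,

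$$\mathbb P(A\cap\{M_W\ge1\})=\nu\omega\qquad\text{if }A\in\mathcal H\text{ and }\mathbb P(A)\le C\nu\ell.\tag{17}$$

### D. Persistence of the balanced state

In this section we show that the supply of forks renews itself, and that it prevents synchronous volleys.

**Lemma 3.** *There is a supply of size $1/2$ at every time $t\in[2,T]$.*

*Proof.* For $t\le4$ take independent copies $S,S'$. By (8) and (10), with probability at least $(0.9-o(1))\nu$, the train $S$ has exactly one spike in $[0,13]$, this spike lies in $[t-1,t]$, and $S'$ has no spike in $[0,13]$. Restrict the joint law to this event and scale it down.

For $t>4$ use the supply at $t-2$, with $b=1$. Let $S,S'$ come from the same $\mathcal H$ and two independent values of $k$. Both have the law of $S$, and they agree up to time $t-2$. By (15) and Cauchy–Schwarz, the probability that $S$ fires in $[t-1,t]$ and $S'$ fires in $[t-2,t+9]$ is at most $(\nu\omega\cdot C\nu)^{1/2}=\nu\omega$. By (8) and (10), the pair is thus a fork with time in $[t-1,t]$ and horizon $9$ with probability at least $(0.9-o(1))\nu$. Restrict and scale down again.

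Every step starts from size exactly $1/2$, so the errors do not accumulate. ∎

**Proof of Theorem 1(a).** Suppose $T<\infty$. Let $a\ge\max(0,T-1)$ be minimal such that $r\ge(1+\alpha/2)\nu$ on $[a,T]$. Either $a=T-1$ or $r(a)=(1+\alpha/2)\nu$. In both cases (7) gives

$$\mathbb E|S\cap[a,T]|\ge\min(1,\tau\alpha/2)\,\nu.\tag{18}$$

We claim that few neurons are close to threshold at time $a$:

$$\mathbb P\big(V(a)\ge1-\nu^2\big)=\nu\omega.\tag{19}$$

If the root fired in $(a-3,a)$, this event forces $Y(a)\ge1-\nu^2+e^{-3}$, and (9) applies. Suppose it did not. For $a<3$ we then have $V(a)=Y(a)$, whose density is at most $e^3$ because $V_0$ is uniform. For $a\ge3$ we use the supply at $a-1$, with $b=1$. Then $V(a)$ equals $Y_k(a)$ minus an $\mathcal H$-measurable term. By (14), at most $1+e\nu^2/\varepsilon$ values of $k$ place it in $[1-\nu^2,1]$, and each has probability at most $n^{-1/2}$. Their total contribution is at most $C\nu^2+o_K(1)$. This proves (19).

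For $u\in[a,T]$ we have

$$e^{u-a}V(u)=V(a)+X(u)-\sum_{w\in S\cap[a,u)}e^{w-a},$$

where

$$X(u)=I(e^{u-a}-1)-\varepsilon\sum_{s\in\eta}\ \sum_{w\in s\cap[a,u)}e^{w-a}.$$

The net input $X$ has a negative drift of order $\alpha I$. We show in the Appendix that

$$(1+I)\,\mathbb P\Big(\sup_{[a,T]}X\ge\nu^2\Big)=o_K(1).\tag{20}$$

The root fires at most $1+I$ times in $[a,T]$. If $\sup X<\nu^2$, it fires at most once, and only if $V(a)\ge1-\nu^2$. So (19) and (20) give $\mathbb E|S\cap[a,T]|=\nu\omega$, contradicting (18).

Hence $T=\infty$. Since $\alpha$ can be fixed arbitrarily small, (8) proves the statement. ∎

From now on no trains are cut off, and Lemmas 1–3 hold without an upper limit on time.

### E. Margins

We now show that most spikes are isolated and cross the threshold by a margin larger than the residue of earlier resets. First, for $t\ge3$,

$$\mathbb P\big(M_{[t,t+1]}\ge z\big)=(1+o(1))\nu\qquad\text{whenever }|z-1|\le3/\ell.\tag{21}$$

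By (16), it suffices to prove the lower bound for $z=1$ and the upper bound for $z=1+3/\ell$. The lower bound follows from Theorem 1(a) and (10). For the upper bound, fix $b\in(0,1]$. By (4), the event requires either a spike in $[t-b,t+1]$ or $y_S(t-b)\ge3/\ell$. The first alternative has probability at most $(1+b+o(1))\nu$. The second has probability at most $C\nu\ell$, so it contributes $\nu\omega$ by (17), applied to the supply at $t-b$. Since $b$ is arbitrary, (21) follows.

We bound the residue of resets by

$$R(t)=\sup\{e^{-(t-u)}Y(u):\ u\le t,\ Y(u)\ge1\},\qquad\sup\emptyset=0 .$$

Summing over unit intervals and using (9) and (21) gives $\mathbb ER(t)\le C\nu$. For the initial intervals we use that $M_{[0,4]}\ge1$ implies a spike in $[0,4]$.

For $t\ge3$ put $W=[t+2,t+5]$ and $W^\circ=[t+3,t+4]$. Consider the conditions

$$R(t+2)\le1/\ell,\qquad M_W<1+e^{-4},\qquad M_{[t+5,t+9]}<1.\tag{22}$$

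They remain true when $Y$ is lowered. They imply $Y<1$ on $[t,t+2]$. By (4), they also imply that a spike in $W$ is followed by no other spike within time $4$.

Let $\mathcal E$ be the event that (22) holds and $M_W\ge1+3/\ell$. Then

$$\mathbb P\big(\{M_{W^\circ}\ge1\}\setminus\mathcal E\big)=o(1)\,\nu.\tag{23}$$

Indeed, (17) with the supply at $t+2$ handles the first condition in (22), (9) handles the second, and (17) with the supply at $t+4$ handles the third. The margin $3/\ell$ comes from (21).

### F. Growth of small perturbations

In this section we prove that an arbitrarily small perturbation creates hidden forks, and that hidden forks multiply.

**Lemma 4.** *There is a hidden supply of size $\rho/(4\ell^2)$ at every time in $[8,12]$.*

*Proof.* Take $t\in[3,7]$ and $W$ as above. Now (22) implies $Y<1$ on all of $[0,t+2]$. Given $\eta$, the maximum $M_W$ increases with $V_0$ with slope between $e^{-12}$ and $1$. Let $v^*(\eta)$ be the real value of $V_0$ for which $M_W=1$.

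If $v^*\le1/2$ and $V_0\ge3/4$, then $M_W\ge1+e^{-12}/4$. Thus $\mathbb P(v^*\le1/2)=\nu\omega$ by (9). On $\mathcal E$ we have $V_0\ge v^*+3/\ell$. By (21) and (23), there is therefore a set of inputs $\eta$ of probability at least $\nu/2$ on which $1/2<v^*\le1-3/\ell$ and (22) holds for $V_0=v^*+3/\ell$.

For such $\eta$ and $x,x'\in(0,\rho/\ell)$, set $\tilde V_0=v^*-x'$ and run the root from $V_0=v^*+x$ and from $V_0=v^*-x$. The two runs have the same $G$. The first has its first spike in $W$, and the second is silent until $t+9$. By (22) they form a fork of horizon $4$, with no earlier spikes.

Give these forks the measure $\mathbb P(d\eta)\,dx\,dx'/(2\rho)$. The lower bound on the density of $(V_0,\tilde V_0)$ shows that both marginals are bounded by the law of $(G,S)$. The mass is at least $\nu\rho/(4\ell^2)$. ∎

**Lemma 5 (square-root law).** *There are $c_1,\theta_1>0$, depending only on $D$ and $\tau$, with the following property. A hidden supply of any size $\theta\in(0,\theta_1]$ at time $t+1\ge4$ yields a hidden supply at time $t+5$ of size*

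$$c_1\min\big(\sqrt\theta,\ \sqrt\kappa\,\theta\big).\tag{24}$$

The idea is to add about $\sqrt{\theta\kappa}$ hidden forks to the input. So few additional inputs are concealed by the fluctuations of the in-degree. Ordinary forks then bring the neuron close enough to threshold for the added ones to decide whether it fires.

*Proof.* No constant below depends on $\theta$. We generate $\eta'$ from the ordinary supply at time $t$, with $b=1$. From the hidden supply we construct, in the same way as $\Pi$, a measure $\Gamma$ on forks arriving in $(t+1,t+2)$. Its mass $\beta$ lies between $c\theta\kappa$ and $\theta\kappa$, and $\Gamma^\pm\le\Lambda/2$.

Put $m=\lceil\sqrt\beta\,\rceil$. We choose $\theta_1\le\min(1,1/(4D))$, so that $\varepsilon m\le1$. Draw $m$ additional inputs independently from $\Gamma/\beta$ and include them in $\mathcal H$. In run A they all use their silent branch $s^-$, and in run B they all use $s^+$. Both runs have the same $G$.

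**1. The additional inputs are inconspicuous.** For each sign, mark the points of $\eta''$ independently with probability $d\Gamma^\pm/d(\Lambda/2)$. The marked points form a Poisson process of intensity $\Gamma^\pm$, independent of the unmarked ones. Let $n^\pm$ be their number, and let

$$\mathcal F=\{n^+\le\beta+2\sqrt\beta,\ \ n^-\le\beta+2\sqrt\beta\}.$$

Adding $m$ points from $\Gamma^\pm/\beta$ only replaces $n^\pm$ by $n^\pm+m$. For $j\le\beta+2\sqrt\beta$,

$$\frac{\mathbb P(n^\pm=j)}{\mathbb P(n^\pm=j+m)}\le\left(\frac{j+m}\beta\right)^m\le\frac{e^8}{\min(1,\beta)}.\tag{25}$$

Restricted to $\mathcal F$, the law of $(G,S)$ in either run is thus at most $e^8/\min(1,\beta)$ times its true law.

Chebyshev's inequality gives $\mathbb P(\mathcal F)\ge1/2$. For each $V_0$, both $\mathcal F$ and $\{M_{W^\circ}\ge1\}$ are decreasing events of the marked Poisson process. Such events are positively correlated (Last and Penrose, 2017, Theorem 20.4). With (21) and (23) we obtain

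$$\mathbb P(\mathcal E\cap\mathcal F)\ge\nu/3 .$$

Here $\mathcal E$ and $Y$ refer to the neuron without additional inputs.

**2. A critical number of coins.** Let $Y_j^A,Y_j^B$ be the free potentials of the two runs when $k=j$. Both are at most $Y_j$. On $W$ we have

$$Y_j^A\ge Y_j-1/\ell,\qquad Y_j^B\le Y_{j+i}^A\quad(0\le i\le m,\ j+i\le n).\tag{26}$$

The first inequality holds because $y_{s^-}\le1/\ell$ on $W$ for each additional input. The second follows from (14): each additional spike arrives later than every coin, so it lowers the potential on $W$ by more.

The spikes of the root up to time $t$ are the same in both runs and for all $k$. Let $h(u)$ be their contribution to $y_S(u)$. It is $\mathcal H$-measurable, and (4) gives $h\le R(t+2)$ on $W$. Define

$$k^*=\max\Big\{j\le n:\ \max_W\,(Y_j^A-h)\ge1\Big\},\qquad k_0=\min\{j:\ Y_j\text{ satisfies (22)}\},$$

with $k^*=-1$ or $k_0=\infty$ if the set is empty. Both numbers are $\mathcal H$-measurable. By (14), $Y_j$ satisfies (22) for all $j\ge k_0$. By (26), $\mathcal E$ implies $k_0\le k\le k^*$.

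Suppose now that

$$\max(k_0,\,k^*-m+1)\le k\le k^*<n/2.\tag{27}$$

By (22), neither run fires in $[t,t+2]$ or $[t+5,t+9]$. Since $k\le k^*$, run A has a first spike $v$ in $W$. It has $y_S(v)=h(v)\le1/\ell$ and no further spike within time $4$. Run B does not fire in $W$, because there

$$Y_k^B-h\le Y_{k^*+1}^A-h<1 .$$

So the two runs form a fork of the kind required for a hidden supply at time $t+5$.

**3. The probability of a narrow decision.** If $k^*\ge n/2$, then $q(1)\ge1/2$. By (15) this has probability $\nu\omega$. The $\mathcal H$-measurable event $\mathcal F'=\mathcal F\cap\{k^*<n/2,\ n\le\kappa\}$ therefore satisfies

$$\mathbb P(\mathcal F',\ k_0\le k\le k^*)\ge\nu/4 .$$

For the binomial law, $\mathbb P(k=j)/\mathbb P(k\le j)$ decreases in $j$ by log-concavity. It is thus at least $c/\sqrt n$ for $0\le j\le n/2$. Applying this $m$ times, and using $m\le2\sqrt\kappa$, we get on $\mathcal F'$

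$$\mathbb P(k^*-m<k\le k^*\mid\mathcal H)\ge\frac{cm}{\sqrt\kappa}\,\mathbb P(k\le k^*\mid\mathcal H).$$

If $k_0\le k^*-m$, the left side is the conditional probability of (27). Otherwise (27) holds on the whole range $k_0\le k\le k^*$. Combining the two cases, $\mathcal F'$ and (27) occur together with probability at least $cm\nu/\sqrt\kappa$.

Restrict the joint law of the two runs to this event and multiply it by $e^{-8}\min(1,\beta)$. By (25) the marginals satisfy the required bounds. The mass is at least $c\nu\min(\beta,\sqrt\beta)/\sqrt\kappa$, which gives (24). ∎

**Proof of Theorem 2(a).** Put $\theta_*=\min(\theta_1,c_1^2/4)$. Start from Lemma 4 and iterate Lemma 5, scaling down to $\theta_*$ whenever this size is exceeded.

While $\theta<1/\kappa$, each step multiplies $\theta$ by $c_1\sqrt\kappa\ge K^{1/3}$. This phase takes at most $2+3\log(1/\rho)/\log K$ steps. Afterwards each step replaces $\theta/c_1^2$ by its square root. So $\theta_*$ is reached within $C\log\log(\ell/\rho)$ further steps, and it is then maintained.

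There is thus a hidden supply of the fixed size $\theta_*$ at every $t\ge t_\rho$. For its coins, $\mathcal H$ contains $G$ and the history of the root up to time $t$. Jensen's inequality and (15) give

$$\mathbb Ep_t^2=\nu\omega.\tag{28}$$

The conditional expectation in the theorem equals $\mathbb Ep_t^2/\mathbb Ep_t$, and $\mathbb Ep_t=(1+o(1))\nu$. ∎

### G. Convergence to Poisson processes

We first note that spikes rarely coincide or repeat, at any lag. For unit intervals $W,W'$,

$$\mathbb P(S\cap W\ne\emptyset,\ S\cap W'\ne\emptyset)=\nu\omega,\qquad\mathbb P(S\cap W\ne\emptyset,\ \tilde S\cap W'\ne\emptyset)=\nu\omega.\tag{29}$$

The first bound holds for non-overlapping intervals after time $3$. It follows from (17) if their distance is at least $1$, and from (10) otherwise. The second holds for all intervals after time $t_\rho+1$. It follows from (28) and Cauchy–Schwarz, because $G$ determines $\tilde S$.

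Applied to the inputs, (29) says that well separated periods are driven by almost disjoint sets of presynaptic neurons. Disjoint parts of a Poisson process are independent, and this turns the bounds on pairs into joint independence.

**Proof of Theorems 1(b) and 2(b).** We treat the pair of trains. For Theorem 1(b), omit $\tilde S$ throughout; the restriction $t\ge t_\rho$ is then not used.

By Kallenberg's criterion, point processes converge to a Poisson process if their mean counts in intervals and their void probabilities on finite unions of intervals converge to those of that process (Leadbetter et al., 1983, Theorem A.1). The means converge by Theorem 1(a). Let $B,\tilde B\subset[0,\infty)$ be fixed finite unions of bounded intervals. We must show that $\nu(S-t)$ avoids $B$ and $\nu(\tilde S-t)$ avoids $\tilde B$ with probability $e^{-|B|-|\tilde B|}+o(1)$.

Put $L=\lceil\ell\rceil$. Starting at $t+3L$, lay out cells $Q_i$ of length $L^2$, separated by gaps of length $2L$. In cell $Q_i$ *select* $S$ if $\nu(Q_i-t)\subset B$, and $\tilde S$ if $\nu(Q_i-t)\subset\tilde B$. Keep the cells in which $w_i\in\{1,2\}$ trains are selected. The parts of $B$ and $\tilde B$ that are not covered in this way contain $o(1)$ spikes on average.

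Let $M_i$ be the maximum over $Q_i$ of the selected free potentials. Then

$$\mathbb P(M_i\ge z)=(1+o(1))\,w_i\nu L^2\qquad(|z-1|\le3/\ell),\tag{30}$$

and the probability that a selected train fires in $Q_i$ has the same form. The upper bounds follow from (21). The lower bound for spikes follows from Bonferroni's inequality, since by (29) all pairs of unit intervals together contribute $CL^4\nu\omega=\nu\omega$. Raising the level from $1$ to $1+3/\ell$ costs $o(1)\nu L^2$ by (21).

A selected spike implies $M_i\ge1$. The void probability therefore differs by $o(1)$ from the probability that all $M_i<1$.

Fix $p$ and take any $p$ distinct cells, relabelled $Q_1,\dots,Q_p$. Let $Q_i^+$ be $Q_i$ together with the preceding $L$ time units. Let $\mathcal C_i$ be the set of inputs that deliver a spike in $Q_i^+$ in at least one of the two trajectories, and deliver none in any other $Q_j^+$, $j\le p$, in either. These sets are disjoint.

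Define $\hat M_i$ like $M_i$, but drop the initial-value term in (3) and replace the sum over inputs outside $\mathcal C_i$ by its mean. Then $\hat M_1,\dots,\hat M_p$ are independent. We show in the Appendix that

$$\mathbb P\Big(|M_i-\hat M_i|>\frac3{2\ell}\Big)\le\nu^{p+1}+o_K(1).\tag{31}$$

By (30) and (31), $\mathbb P\big(\hat M_i\ge1\pm\frac3{2\ell}\big)=(1+o(1))w_i\nu L^2$. Using (31) once more, together with independence,

$$\mathbb P(M_1\ge1,\dots,M_p\ge1)=(1+o(1))\prod_{i=1}^pw_i\nu L^2,$$

uniformly in the choice of cells.

Summed over all cells, $w_i\nu L^2$ tends to $|B|+|\tilde B|$, while each term tends to zero. So the $p$th factorial moment of the number of cells with $M_i\ge1$ tends to $(|B|+|\tilde B|)^p$, for every $p$. This number is therefore asymptotically Poisson, which gives the void probability. ∎

### H. Finite networks

**Corollary.** *Let $t_N=\tau\log N/(8K)$. Theorems 1 and 2 hold for any given neuron of the $N$-neuron network, uniformly in $t\le t_N$ and $\rho$ within their stated ranges, if $\limsup_{N\to\infty}$ is taken before the limits in $K$ and $\nu$. Any fixed number of distinct neurons are asymptotically independent over these times. For some $c_K>0$, Theorem 2 applies at all $t\in[t_N/2,t_N]$ to every $\rho\in[N^{-c_K},1/2]$.*

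*Proof.* Fix $K$ and $\nu$. On the tree, the cone up to time $t_N+O(1)$ has expected size $O(N^{1/8})$. With probability tending to one it has fewer than $N^{1/4}$ neurons.

Explore the finite graph backwards from the given neurons. With probability tending to one, the first $O(N^{1/4})$ steps meet no neuron twice, and the binomial in-degrees can be coupled to equal Poisson variables. The cones, with their delays and both initial conditions, then coincide with those of independent trees. The coupling error does not depend on $\rho$.

The trains are functions of the cones. So is $p_t$, because initial values outside a cone are independent of those inside. The last assertion follows from (6). ∎

## IV. Discussion

For the networks considered here, the answer to the question of Jahnke et al. (2009) depends on the order of limits. A perturbation that preserves the order of events never grows. In the infinite network, however, a random perturbation of any positive size eventually makes almost all spikes unpredictable. In the limit of large in-degree and low rate, the two trajectories become independent Poisson processes. Within this regime, the results justify the Poisson hypothesis of mean field theory and establish the sensitivity proposed by Monteforte and Wolf (2012).

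The proof also identifies where the randomness comes from. The cone of a neuron keeps reaching new initial values, and narrowly decided threshold crossings convert them into the presence or absence of whole spikes. The growth bound (24) is a counterpart, for integrate-and-fire neurons, of the square-root law of van Vreeswijk and Sompolinsky. As $K\to\infty$, the waiting time (6) depends on $\rho$ only through a double logarithm, which corresponds to their infinite Lyapunov exponent.

The results have definite limits. They require low rates, and the constants are not meant as numerical estimates. The proof uses the Erdős–Rényi graph, and it uses exponential delays to exclude population oscillations. The perturbation acts on all neurons, so the effect of a single extra spike in a finite network is not covered. Finally, we control finite networks only for times of order $\log N$. This is compatible with their eventual convergence to periodic orbits, but it does not prove the exponentially long transients seen in simulations.

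## Appendix

Here we derive the two fluctuation bounds used above.

**Proof of (20).** Let $h=u-a\in(0,1]$ and $c_s=\sum_{w\in s\cap[a,u)}e^{w-a}$. The minimal distance between spikes gives $c_s\le e(1+hI)$, and $r\le2\nu$ gives $\int c_s\,d\Lambda\le2e\kappa h$. Hence

$$\sigma_h^2:=\varepsilon^2\int c_s^2\,d\Lambda\le2e^2Dh(1+hI).$$

The Laplace functional of $\eta$ and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yield

$$\mathbb Ee^{\lambda(X(u)-\mathbb EX(u))}\le e^{\lambda^2\sigma_h^2/2}\qquad(\lambda\ge0).$$

By the choice of $a$, $\mathbb EX(u)\le-\alpha Ih/2$. Treating $hI\le1$ and $hI>1$ separately, we get for $x>0$

$$\mathbb P(X(u)\ge x)\le\exp\left(-\frac{(x+\alpha Ih/2)^2}{2\sigma_h^2}\right)\le e^{-c\alpha I\min(x,\alpha)} .$$

The process $X$ increases at rate at most $eI$. Apply the bound with $x=\nu^2/2$ on a grid of spacing $\nu^2/(2eI)$. The number of grid points grows linearly in $I$, while each probability decays exponentially in $I$. This proves (20).

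**Proof of (31).** Consider one selected trajectory and one unit interval $[w,w+1]\subset Q_i$. For an input with train $s$ in this trajectory, put $f_s(u)=e^{u-w}y_s(u)$ if the input lies outside $\mathcal C_i$, and $f_s=0$ otherwise. This function is non-decreasing in $u$. Let $f_s^*=f_s(w+1)$. By (11), $\int(f_s^*)^4d\Lambda\le C\kappa$.

An input outside $\mathcal C_i$ is either silent in $Q_i^+$ or active in two of the $Q_j^+$. Inputs of the first kind contribute at most $Ce^{-2L}\kappa$ to $\int(f_s^*)^2d\Lambda$, by (11). Inputs of the second kind have total intensity $\kappa\omega$. For delays up to $L$ this follows from (29), and longer delays contribute at most $Ce^{-L/\tau}\kappa L^2$. By Cauchy–Schwarz,

$$v:=\varepsilon^2\int(f_s^*)^2\,d\Lambda=\omega .$$

Let $Z(u)=\varepsilon\big(\sum_{s\in\eta}f_s(u)-\int f_s(u)\,d\Lambda\big)$, and let $Z'$ be an independent copy. Since $\operatorname{Var}Z'(u)\le v$, Chebyshev's inequality gives

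$$\mathbb P\big(\sup|Z|>1/\ell\big)\le2\,\mathbb P\big(\sup|Z-Z'|>1/(2\ell)\big).$$

The difference $Z-Z'$ is a sum $\varepsilon\sum\pm f_s(u)$ with independent fair signs, over a Poisson process of intensity $2\Lambda$. Condition on its points and put $\hat v=\varepsilon^2\sum(f_s^*)^2$. The increments are then sub-Gaussian, and for $u<u'$ their squared scale is

$$\varepsilon^2\sum\big(f_s(u')-f_s(u)\big)^2\le\psi(u')-\psi(u),\qquad\psi(u)=\varepsilon^2\sum f_s^*f_s(u)\in[0,\hat v].$$

In this metric the interval is covered by $1+\hat v/x^2$ sets of diameter at most $x$. Dudley's chaining inequality bounds the sub-Gaussian norm of the oscillation by a constant times $\int_0^{\sqrt{\hat v}}\sqrt{\log(2+\hat v/x^2)}\,dx\le C\sqrt{\hat v}$ (van der Vaart and Wellner, 1996, Sec. 2.2). The value at $u=w$ obeys the same bound. So the conditional probability that $\sup|Z-Z'|>x$ is at most $Ce^{-cx^2/\hat v}$.

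Finally, $\mathbb E\hat v=2v$ and $\operatorname{Var}\hat v=2\varepsilon^4\int(f_s^*)^4d\Lambda\le C/\kappa$. Thus $\hat v\le2v+\nu=\omega$ outside an event of probability $o_K(1)$, and

$$\mathbb P\big(\sup|Z|>1/\ell\big)\le Ce^{-\ell^2}+o_K(1).$$

Sum over the at most $2L^2$ choices of interval and trajectory. The dropped initial-value term is at most $e^{-3L}<1/(2\ell)$. This proves (31).

## References

Aldous, D. J., and Bandyopadhyay, A. (2005). *Ann. Appl. Probab.* 15, 1047. (General background for the tree recursion and the two-copy method of Secs. II and III D.)

Amit, D. J., and Brunel, N. (1997). *Cereb. Cortex* 7, 237.

Brunel, N. (2000). *J. Comput. Neurosci.* 8, 183.

Brunel, N., and Hakim, V. (1999). *Neural Comput.* 11, 1621.

Delarue, F., Inglis, J., Rubenthaler, S., and Tanré, E. (2015). *Stoch. Process. Appl.* 125, 2451.

Dummer, B., Wieland, S., and Lindner, B. (2014). *Front. Comput. Neurosci.* 8, 104.

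Jahnke, S., Memmesheimer, R.-M., and Timme, M. (2008). *Phys. Rev. Lett.* 100, 048102.

Jahnke, S., Memmesheimer, R.-M., and Timme, M. (2009). How chaotic is the balanced state? *Front. Comput. Neurosci.* 3, 13; arXiv:1308.3363.

Jin, D. Z. (2002). *Phys. Rev. Lett.* 89, 208102.

Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Lerchner, A., et al. (2006). *Neural Comput.* 18, 634.

Lindner, B. (2006). *Phys. Rev. E* 73, 022901.

Monteforte, M., and Wolf, F. (2012). *Phys. Rev. X* 2, 041007; arXiv:1102.5428.

Nourdin, I., Peccati, G., and Yang, X. (2020). Restricted hypercontractivity on the Poisson space. *Proc. Amer. Math. Soc.* 148, 3617; arXiv:1904.08211.

Politi, A., and Torcini, A. (2010). Stable chaos. In *Nonlinear Dynamics and Chaos: Advances and Perspectives*. Springer; arXiv:0902.2545.

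Puelma Touzel, M., and Wolf, F. (2019). *Phys. Rev. E* 99, 052402; arXiv:1703.05205.

Robert, P., and Touboul, J. (2016). *J. Stat. Phys.* 165, 545.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van Vreeswijk, C., and Sompolinsky, H. (1996). *Science* 274, 1724.

van Vreeswijk, C., and Sompolinsky, H. (1998). *Neural Comput.* 10, 1321.

Wu, L. (2000). *Probab. Theory Relat. Fields* 118, 427.

Zillmer, R., Livi, R., Politi, A., and Torcini, A. (2006). *Phys. Rev. E* 74, 036203.
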